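\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{theorem}{Theorem:}[section]
\newtheorem{proposition}[theorem]{Proposition:}
\newtheorem{lemma}[theorem]{Lemma:}
\newtheorem{corollary}[theorem]{Corollary:}
{\theorembodyfont{\rmfamily} \newtheorem{remark}[theorem]{Remark:}}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tm}{\times}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}

\begin{document}

\title{A short proof of the graph theorem for uniformly hyperbolic chain control sets}
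\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the following theorem. Consider a control-affine system with $\CC^1$ vector fields and compact convex control range on a compact manifold, and a chain control set $Q$ that is uniformly hyperbolic without center bundle. Then each control function admits exactly one full-time trajectory in $Q$, and its initial state depends continuously on the control. Kawan proved this assuming also that the lift of $Q$ is isolated, that the vector fields are smooth and satisfy the Lie algebra rank condition on $Q$, and that a local reachability condition holds. None of these assumptions is needed. The proof iterates one continuous injection of the lift into itself and uses that the lift is connected.
\end{abstract}

{\small {\bf Keywords:} Control-affine system; control flow; chain control set; uniform hyperbolicity; shadowing}

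{\small {\emph{AMS Subject Classification (2020)}}: 93C10; 93C15; 37D05; 37D20; 37B20}

\section{Introduction}

Hyperbolic sets of diffeomorphisms can be as intricate as Smale's horseshoe. For flows, comparable examples require a neutral direction along the orbits. If every tangent space over a compact invariant set splits into a uniformly contracted and a uniformly expanded part, the set is just a finite collection of equilibria. Time-dependent equations escape this restriction. Under a small bounded forcing, for example, a hyperbolic equilibrium turns into a hyperbolic trajectory that depends on the forcing, and together these trajectories may fill an open set.

A natural setting for this phenomenon is a control-affine system
\begin{equation*}
  \Sigma:\ \dot{x}(t) = f_0(x(t)) + \sum_{i=1}^m u_i(t)f_i(x(t)),\quad u\in\UC,
\end{equation*}
with $\CC^1$ vector fields on a compact manifold $M$ and controls taking values in a compact convex set. Its solutions $\varphi(t,x,u)$ and the time shift on $\UC$ combine into a flow on $\UC\tm M$, the control flow. In the theory of Colonius and Kliemann \cite{CKl}, the chain recurrent components of this flow are the lifts
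\begin{equation*}
  \QC = \{(u,x)\in\UC\tm M\ :\ \varphi(\R,x,u)\subset Q\}
\end{equation*}
of the chain control sets $Q\subset M$. Uniformly hyperbolic chain control sets were studied by Colonius and Du \cite{CDu}. Da Silva and Kawan \cite{DK1} computed their invariance entropy under hypotheses which include that $\QC$ is a graph over $\UC$.

Kawan \cite[Thm.~3.4]{Ka1} derived the graph property from uniform hyperbolicity without center bundle under the following further assumptions. The lift $\QC$ is an isolated invariant set. The vector fields are $\CC^\infty$ and satisfy the Lie algebra rank condition on $Q$. Finally, for some constant control $u_0$ in the interior of the control range, each $x$ with $(u_0,x)\in\QC$ is interior to its own reachable set, however much the control range is shrunk towards $u_0$. His proof first uses the shadowing lemma of Meyer and Zhang \cite{MZh} to show that all fibers of $\QC$ have the same finite cardinality. To see that this number is one, it builds control sets around equilibria and follows them as the control range grows. That part relies on a theorem of \cite{CDu} and on several existence and semicontinuity theorems from \cite{CKl}. The survey \cite[Thm.~1]{Ka2} states the result with the same hypotheses, and we know of no other proof.

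The aim of this note is a direct proof that needs none of the further assumptions. Fix a constant control $w$ and move every control a small fraction of the way towards $w$. Shadowing turns this into a continuous injection $R_w:\QC\to\QC$ that commutes with the control flow. The images $R_w^n(\QC)$ are connected and shrink into the finite fiber over $w$, so they shrink to a point. An invariant set that close to a point has at most one element over each control, by expansivity. Since $R_w$ is injective, the same is true of $\QC$.

Two ideas are taken from \cite[Props.~3.1 and 3.3]{Ka1}: transporting fibers by shadowing along segments in $\UC$, and applying expansivity to a trajectory and its time shift. The new points are to treat the transport as a single weak$^*$-continuous self-map of the connected set $\QC$, and to replace isolation by the maximality of $Q$. We prove the required form of shadowing in full. Apart from textbook analysis and topology, the proof uses only the continuity properties of the control flow and the fact that $\QC$ is compact and connected.

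Section \ref{sec_sh} contains the shadowing lemma, and Section \ref{sec_mr} the theorem and its proof. In Section \ref{sec_ent} we record a consequence for invariance entropy.

\section{A shadowing lemma for control flows}\label{sec_sh}

Let $M$ be a compact Riemannian manifold without boundary, with distance $d$. Let $f_0,\ldots,f_m$ be $\CC^1$ vector fields on $M$, and let $U\subset\R^m$ be nonempty, compact and convex. We give $\UC=L^\infty(\R,U)$ the weak$^*$-topology and write
\begin{equation*}
  \theta_tu=u(t+\cdot),\qquad \varphi_{t,u}=\varphi(t,\cdot,u),\qquad \Phi_t(u,x)=(\theta_tu,\varphi(t,x,u)).
\end{equation*}
It is standard that $\UC$ is compact, that $\Phi$ is a continuous flow on $\UC\tm M$, and that each $\varphi_{t,u}$ is a $\CC^1$-diffeomorphism with $\rmd\varphi_{t,u}(x)$ continuous in $(t,u,x)$; see \cite[Ch.~4]{CKl} and \cite[Thm.~1.1]{Kaw}. We metrize $\UC$ by
\begin{equation*}
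  d_{\UC}(u,v)=\sum_{n\geq1}2^{-n}\Bigl|\int_\R\langle u(s)-v(s),g_n(s)\rangle\,\rmd s\Bigr|,
\end{equation*}
where $(g_n)$ is dense in the unit ball of $L^1(\R,\R^m)$. With this choice,
\begin{equation}\label{eq_metric}
  d_{\UC}(\theta_tu,\theta_tv)\leq\|u-v\|_\infty\quad\mbox{for all }t\in\R.
\end{equation}

A compact $\Phi$-invariant set $\Lambda\subset\UC\tm M$ is \emph{uniformly hyperbolic without center bundle} if there are splittings $T_xM=E^+_{u,x}\oplus E^-_{u,x}$ for $(u,x)\in\Lambda$, and constants $c,\lambda>0$, such that:
\begin{enumerate}
\item[(H1)] $\rmd\varphi_{t,u}(x)E^\pm_{u,x}=E^\pm_{\Phi_t(u,x)}$ for all $t\in\R$;
\item[(H2)] for all $t\geq0$ and $\eta^\pm\in E^\pm_{u,x}$,
\begin{equation*}
  |\rmd\varphi_{t,u}(x)\eta^+|\geq c\,\rme^{\lambda t}|\eta^+|,\qquad |\rmd\varphi_{t,u}(x)\eta^-|\leq c^{-1}\rme^{-\lambda t}|\eta^-|.
\end{equation*}
\end{enumerate}
The projections onto $E^\pm_{u,x}$ are then uniformly bounded. To see this, fix $t\geq0$ with $c\,\rme^{\lambda t}-c^{-1}\rme^{-\lambda t}\geq1$, and let $L$ bound $\|\rmd\varphi_{t,u}(x)\|$ on $\UC\tm M$. For $\eta=\eta^++\eta^-$, (H2) and $|\eta^-|\leq|\eta|+|\eta^+|$ give $L|\eta|\geq|\eta^+|-c^{-1}|\eta|$.

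The next lemma is essentially a special case of \cite[Lem.~2.11]{MZh}. Its proof is the classical contraction argument that goes back to Perron and Anosov (cf.~\cite[Sec.~18.1]{KHa}).

\begin{lemma}\label{lem_sh}
Let $\Lambda$ be uniformly hyperbolic without center bundle. There are $\alpha,\beta>0$ such that, whenever $(u,x)\in\Lambda$, $v\in\UC$ and $\|u-v\|_\infty\leq\alpha$, exactly one $y\in M$ satisfies
\begin{equation}\label{eq_sh}
  d(\varphi(t,x,u),\varphi(t,y,v))\leq\beta\quad\mbox{for all }t\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Put $x_k=\varphi(k,x,u)$ for $k\in\Z$. Let $X$ be the Banach space of bounded sequences $\xi_k\in T_{x_k}M$ with the supremum norm. Let $P:X\to X$ be the componentwise projection onto $E^-$ along $E^+$, and define
\begin{equation*}
  (A\xi)_{k+1}=\rmd\varphi_{1,\theta_ku}(x_k)\xi_k,\qquad F(\xi)_{k+1}=\exp_{x_{k+1}}^{-1}\bigl(\varphi_{1,\theta_kv}(\exp_{x_k}\xi_k)\bigr).
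\end{equation*}
By (H1) and (H2), the operator $I-A$ has the inverse
\begin{equation*}
  G=\sum_{n\geq0}A^nP-\sum_{n\geq1}A^{-n}(I-P),
\end{equation*}
and $\|G\|\leq C$ for a constant $C>0$ independent of $(u,x)$.

For $v=u$ and $\xi=0$, the components of $F$ vanish and their derivatives are the components of $A$. By \eqref{eq_metric} and the uniform continuity of $\varphi_{1,u}(x)$ and $\rmd\varphi_{1,u}(x)$ on $\UC\tm M$, we can therefore choose first $\beta$ below the injectivity radius of $M$, and then $\alpha\leq\beta$, both independent of $(u,x,v)$, so that for $\|u-v\|_\infty\leq\alpha$:
\begin{itemize}
\item $F$ is defined on the ball $B=\{\|\xi\|\leq\beta\}$, and $F-A$ has Lipschitz constant at most $1/(2C)$ on $B$;
\item $\|F(0)\|\leq\beta/(2C)$.
\end{itemize}
Then $G\circ(F-A)$ maps $B$ into itself with Lipschitz constant at most $1/2$. Its unique fixed point $\xi^*$ is the unique fixed point of $F$ in $B$, and $\|\xi^*\|\leq2C\|F(0)\|$.

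Through $\varphi(k,y,v)=\exp_{x_k}\xi_k$, the fixed points of $F$ in $B$ correspond to the points $y$ that satisfy \eqref{eq_sh} at all integer times. So there is exactly one such $y$. Finally, $\|F(0)\|$, and hence $\|\xi^*\|$, tends to zero uniformly as $\alpha\to0$. After decreasing $\alpha$, the uniform continuity of $\varphi$ on $[0,1]\tm M\tm\UC$ and \eqref{eq_metric} give \eqref{eq_sh} at all real times.
\end{proof}

The set $\DC=\{(u,x,v)\in\Lambda\tm\UC:\|u-v\|_\infty\leq\alpha\}$ is compact, because closed norm balls are weak$^*$-closed. The lemma defines a map
\begin{equation*}
  S:\DC\to\UC\tm M,\qquad S(u,x,v)=(v,y).
\end{equation*}
Since \eqref{eq_sh} is a closed condition, $S$ has a closed graph and is thus \emph{continuous}. The uniqueness of $y$ also gives:
\begin{enumerate}
\item[(S1)] $\Phi_t(S(u,x,v))=S(\Phi_t(u,x),\theta_tv)$ for all $t\in\R$.
\item[(S2)] If $S(u,x,v)=(v,y)$ lies in $\Lambda$, then $S(v,y,u)=(u,x)$.
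\item[(S3)] (Expansivity) If $(u,x)\in\Lambda$ and \eqref{eq_sh} holds with $v=u$, then $y=x$. In particular, $S(u,x,u)=(u,x)$.
\end{enumerate}

\section{The main result}\label{sec_mr}

\subsection{Preliminaries and assumptions}

We keep the assumptions on $\Sigma$ from Section \ref{sec_sh}. A \emph{controlled $(\ep,T)$-chain} from $x$ to $y$ consists of points $x=x_0,\ldots,x_n=y$ with $n\geq1$, controls $u_i\in\UC$ and times $t_i\geq T$ such that $d(\varphi(t_i,x_i,u_i),x_{i+1})<\ep$ for $0\leq i<n$. A \emph{chain control set} is a nonempty set $Q\subset M$ that is maximal with respect to two properties:
\begin{enumerate}
\item[(a)] each point of $Q$ lies on a full-time trajectory contained in $Q$;
\item[(b)] for all $\ep,T>0$, there is a controlled $(\ep,T)$-chain from any point of $Q$ to any point of $Q$.
\end{enumerate}
The lift $\QC$ of a chain control set is a maximal invariant chain transitive set of $\Phi$ \cite[Thm.~4.1.4]{CKl}. For a continuous flow on a compact metric space, such sets are exactly the connected components of the chain recurrent set, which is closed (Conley \cite{Con}; see also \cite[App.~B]{CKl} and \cite[Sec.~II]{Ka2}). We need only the consequence that
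\begin{center}
  $\QC$ is nonempty, invariant, compact and connected.
\end{center}

From now on, $Q$ is a chain control set that is uniformly hyperbolic without center bundle, meaning that $\QC$ satisfies (H1) and (H2). We take $\alpha,\beta,\DC,S$ as in Section \ref{sec_sh} with $\Lambda=\QC$, and denote the fibers of the lift by $Q(u)=\{x\in M:(u,x)\in\QC\}$.

\subsection{Statement of results and proofs}

The first proposition takes the place of the isolation hypothesis of \cite{Ka1}. It rests on the familiar fact that an orbit asymptotic to a chain recurrent component in both time directions belongs to that component.

\begin{proposition}\label{prop_into}
The map $S$ takes values in $\QC$.
\end{proposition}

\begin{proof}
Let $S(u,x,v)=(v,y)$, and suppose first that $v=u$ outside a bounded interval. Then $d_{\UC}(\theta_tu,\theta_tv)\to0$ as $|t|\to\infty$. By (S1) and (S3),
\begin{equation*}
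  \Phi_t(v,y)=S(\Phi_t(u,x),\theta_tv),\qquad \Phi_t(u,x)=S(\Phi_t(u,x),\theta_tu).
\end{equation*}
As $S$ is uniformly continuous, $d(\varphi(t,x,u),\varphi(t,y,v))\to0$ for $|t|\to\infty$. A controlled chain can thus jump from the $u$-trajectory, which lies in $Q$, to the $v$-trajectory in the distant past, and back in the distant future. So $Q\cup\varphi(\R,y,v)$ satisfies (a) and (b), and the maximality of $Q$ gives $(v,y)\in\QC$.

For general $v$, let $v_n$ equal $v$ on $[-n,n]$ and $u$ elsewhere. Then $(u,x,v_n)\in\DC$ and $v_n\to v$ in $\UC$. Hence $S(u,x,v)=\lim_nS(u,x,v_n)$ lies in the closed set $\QC$.
\end{proof}

The second proposition is a known fact (cf.~\cite[Prop.~3.3]{Ka1}), for which expansivity alone suffices.

\begin{proposition}\label{prop_finite}
For a constant control $w$, the fiber $Q(w)$ is finite.
\end{proposition}

\begin{proof}
Let $x\in Q(w)$. Trajectories have bounded speed, so for all small $|s|$ the $w$-trajectories of $x$ and $\varphi(s,x,w)$ stay within distance $\beta$ for all time. By (S3), $\varphi(s,x,w)=x$, so $x$ is an equilibrium. By (S3) again, distinct equilibria in $Q(w)$ are more than $\beta$ apart, and $M$ is compact.
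\end{proof}

\begin{theorem}\label{thm_main}
Let $\Sigma$ be a control-affine system with $\CC^1$ vector fields and compact convex control range on a compact manifold. If $Q$ is a chain control set that is uniformly hyperbolic without center bundle, then its lift $\QC$ is the graph of a continuous map $h:\UC\to Q$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$ with $\delta\diam U\leq\alpha$. For $w\in\UC$, Proposition \ref{prop_into} provides a continuous map
\begin{equation*}
  R_w:\QC\to\QC,\qquad R_w(u,x)=S\bigl(u,x,(1-\delta)u+\delta w\bigr).
\end{equation*}
It is injective: the control component of $R_w(u,x)$ determines $u$, and then (S2) determines $x$. The control component of $R_w^n(u,x)$ is $w+(1-\delta)^n(u-w)$.

\emph{Step 1: Every fiber is nonempty.} The sets $\QC_n=R_w^n(\QC)$ are nonempty, compact, connected and decreasing. Hence $\QC_\infty=\bigcap_n\QC_n$ is nonempty and connected. The controls occurring in $\QC_n$ satisfy $\|u-w\|_\infty\leq(1-\delta)^n\diam U$, so
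\begin{equation*}
  \emptyset\neq\QC_\infty\subset\{w\}\tm Q(w).
\end{equation*}

\emph{Step 2: No fiber has two points.} Now let $w$ be constant. By Proposition \ref{prop_finite}, the connected set $\QC_\infty$ is a single point $(w,p)$. By compactness there is $n$ with
\begin{equation*}
  \QC_n\subset\UC\tm\{z\in M:d(z,p)<\beta/2\}.
\end{equation*}
Since $\theta_tw=w$, the map $R_w$ commutes with $\Phi$ by (S1), and so $\QC_n$ is invariant. Let $x,x'\in Q(u)$. The points $R_w^n(u,x)$ and $R_w^n(u,x')$ have the same control component, and their state trajectories never leave the $\beta/2$-ball around $p$. By (S3) the two points coincide, and injectivity gives $x=x'$.

Thus $\QC$ is the graph of a map $h:\UC\to Q$, which is continuous because its graph is compact.
\end{proof}

Isolation of the lift, an assumption in \cite{Ka1}, now becomes a conclusion.

\begin{corollary}
Under the assumptions of Theorem \ref{thm_main}, the restriction of $\Phi$ to $\QC$ is topologically conjugate to the shift on $\UC$. Moreover, $\QC$ is an isolated invariant set: it has a neighborhood that contains no full orbits other than those in $\QC$.
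\end{corollary}

\begin{proof}
Invariance of $\QC$ means $\varphi(t,h(u),u)=h(\theta_tu)$, so $u\mapsto(u,h(u))$ is a conjugacy. The set $\{(u,y):d(y,h(u))<\beta\}$ is an open neighborhood of $\QC$. If it contains the full orbit of $(u,y)$, then $y=h(u)$ by (S3).
\end{proof}

\begin{remark}
Continuous time is essential, both for the connectedness of $\QC$ and for Proposition \ref{prop_finite}. In discrete time, the fibers of an isolated hyperbolic lift are still homeomorphic to one another, but they can be horseshoes; see \cite[Secs.~3.3 and 6]{Ka3}.
\end{remark}

\section{Application to invariance entropy}\label{sec_ent}

For compact $K\subset Q$ and $\tau>0$, let $r_{\inv}(\tau,K,Q)$ be the least cardinality of a family of controls such that every $x\in K$ is kept in $Q$ during $[0,\tau]$ by some member of the family. The growth rate
\begin{equation*}
  h_{\inv}(K,Q)=\limsup_{\tau\to\infty}\frac1\tau\log r_{\inv}(\tau,K,Q)
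\end{equation*}
is the \emph{invariance entropy} of $(K,Q)$. Da Silva and Kawan \cite[Thm.~5.4]{DK1} proved the statement below under the additional hypothesis that each fiber $Q(u)$ is a single point. By Theorem \ref{thm_main}, that hypothesis always holds.

\begin{theorem}
Let $M$ be compact and connected, let $U$ be compact and convex with $0\in\inner U$, and let $f_0,\ldots,f_m$ be of class $\CC^\infty$. Let $Q$ be a chain control set with nonempty interior that is uniformly hyperbolic without center bundle, and assume that the Lie algebra rank condition holds on $Q$. Then $Q$ is the closure of a control set $D$, and every compact $K\subset D$ of positive volume satisfies
\begin{equation*}
  h_{\inv}(K,Q)=\inf_{u\in\UC}\limsup_{\tau\to\infty}\frac1\tau\log\Bigl|\det\Bigl(\rmd\varphi_{\tau,u}(h(u))\big|_{E^+_{u,h(u)}}\Bigr)\Bigr|.
\end{equation*}
\end{theorem}

\begin{remark}
In contrast to \cite[Thm.~4.1]{Ka1}, one need not verify isolation of the lift, a reachability condition at equilibria, or that some fiber is a singleton. The smoothness, rank and interior assumptions are there only for the application of \cite{DK1}.
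\end{remark}

\end{document}
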